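# Cost-Independent Stability of Linear Economic Model Predictive Control with Separable Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In economic model predictive control (EMPC) the stage cost is set by prices, yet the usual stability estimates depend on it. We ask how badly the cost can make the closed loop behave. We consider linear systems with polytopic constraints and separable convex costs that are strictly convex in the input. The terminal set is the set of optimal steady states or one of its points. While the problem remains feasible, the accumulated distance to the terminal set is at most $K$ times the sum of the accumulated disturbance and the initial distance to the terminal states of least storage. The constant $K$ depends only on the horizon and on the matrices defining the dynamics and the constrained or priced signals. With a terminal point, the nominal closed loop is therefore exponentially stable, with one bound on overshoot and rate for all such costs. The proof gives no numerical value for $K$. Without separability, the state can fail to converge even under strict dissipativity.

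## 1 Introduction

Economic model predictive control (EMPC) minimises an operating cost over a receding horizon. In a water distribution network (WDN), this cost is a sum of pumping costs. Unlike the weights of a tracking controller, it is largely dictated by the tariff and cannot be tuned for a good transient.

Arastou, Wang and Weyer (2026) studied EMPC with costs that depend only on the input, using the whole set of optimal steady states as terminal set. They obtained convergence to this set under strict dissipativity, and noted that their argument does not give Lyapunov stability. To obtain stability, they added a term $\varepsilon x^\top x$ and a terminal equality constraint. The decrease of their Lyapunov function becomes arbitrarily small as the cost becomes linear or $\varepsilon\to0$. This raises a question: **for a fixed plant and horizon, can the cost make the closed loop arbitrarily bad?**

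We show that it cannot, for linear systems with polytopic constraints and separable convex costs that are strictly convex in the input. The contributions are:

- a cost-independent $\ell_1$ bound along feasible closed-loop trajectories, which also shows that the optimal steady states of least storage are Lyapunov stable (Theorem 1 and Corollary 1);
- cost-independent exponential stability when a linear storage function is constant on the terminal set, which covers the modified scheme uniformly in $\varepsilon\ge0$ (Corollaries 1 and 2);
- a non-separable, strictly convex input cost for which the state never converges (Proposition 2).

The standard analysis of EMPC uses a rotated value function (Diehl et al., 2011; Angeli et al., 2012). It has been extended to general optimal sets (Dong and Angeli, 2018; Martin et al., 2019) and to non-minimal periodic orbits (Mair et al., 2026). These results give asymptotic stability with comparison functions built from the cost. Exponential rates are usually derived from matching power-law bounds on the cost and the value function (Rawlings et al., 2017). Our setting is linear, but we assume no growth bounds, smoothness, controllability or strict dissipativity.

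Objective-independent bounds are known for a single optimisation problem. Weighted least-squares projections are bounded uniformly over diagonal weights (Stewart, 1989; Todd, 1990). Separable convex programs obey similar sensitivity and proximity bounds (Granot and Veinott, 1985; Hochbaum and Shanthikumar, 1990), and Ekbatani et al. (2021) survey the underlying condition numbers. Lemma 2 adapts these arguments. It bounds the Lipschitz constant of the feedback, but says nothing about its iterates. We know of no earlier bound on the whole closed-loop trajectory that is uniform over separable convex costs.

The new ingredient is a length bound for descent paths (Proposition 1). The closest result that we know concerns iterated orthogonal projections, where the objective is a fixed quadratic (Güntürk and Thao, 2019). Our proof passes from finite counterexamples to a measurable dynamical system, in the manner of Furstenberg's correspondence principle. Proposition 2 is in the spirit of the convex counterexamples of Bolte and Pauwels (2022).

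Section 2 sets up the problem and Section 3 proves the results. Section 4 applies them to periodic systems and the Richmond WDN. Section 5 concludes.

## 2 Problem Statement

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\|\cdot\|_{\mathcal A}$ is the distance to a set $\mathcal A$. The plant is
$$x_{t+1}=Ax_t+Bu_t+d+w_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, a known load $d$ and an unknown disturbance $w_t$. Constraints and costs act on the signals $z=Cx+Du\in\mathbb R^p$:
$$\mathcal Z=\{(x,u): z_j\in Z_j,\ j=1,\dots,p\},\qquad \ell(x,u)=\sum_{j=1}^p f_j(z_j).$$
A pair $(x,u)$ is *steady* if $x=Ax+Bu+d$.

**Assumption 1.** Each $Z_j$ is a closed interval. The set $\mathcal Z$ is compact and contains a steady pair.

**Assumption 2.** Each $f_j:\mathbb R\to\mathbb R$ is convex. The rows of $D$ indexed by $S=\{j: f_j\text{ is strictly convex}\}$ form a matrix $D_S$ of rank $m$.

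This includes every state-independent cost $\sum_i\ell_i(u_i)$ with strictly convex $\ell_i:\mathbb R\to\mathbb R$ and polytopic state and input constraints. In that case $z$ lists the inputs and the left-hand sides of the constraints, and the latter have zero cost. We call $\Sigma=(A,B,C,D,N)$ the *structure*, where $N\ge1$ is the horizon, and we call $(f_j,Z_j,d)$ the *data*.

Let $\ell^s$ be the minimum of $\ell$ over the steady pairs in $\mathcal Z$, and let $\mathcal Z^s$ be the set of minimisers. The terminal set $\mathcal Z^f$ is either $\mathcal Z^s$ or a single point of $\mathcal Z^s$. Its projection onto the state space is $\mathcal X^f$. At time $t$ the controller solves
$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t})\\ \text{subject to }\ &x_{k+1|t}=Ax_{k|t}+Bu_{k|t}+d,\quad (x_{k|t},u_{k|t})\in\mathcal Z,\quad 0\le k<N,\\ &x_{0|t}=x_t,\quad (x_{N|t},u_{N|t})\in\mathcal Z^f,\end{aligned} \tag{2}$$
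and applies $u_t=u_{0|t}$. Let $\mathcal X_N$ be the set of states at which (2) is feasible. Dropping the first stage of a plan and repeating its terminal pair gives the *shifted plan*, which is feasible at $x_{t+1}-w_t$. Hence $\mathcal X_N$ is invariant when $w=0$.

A *linear storage function* is a function $\lambda(x)=\mu^\top x$ such that
$$L(x,u):=\ell(x,u)-\ell^s+\lambda(x)-\lambda(Ax+Bu+d)\ge0\quad\text{on }\mathcal Z.$$
One always exists. The steady-state problem has a finite convex objective and polyhedral constraints, so it has a Lagrange multiplier $\mu$. The terminal states of least storage are
$$\mathcal X^\star=\operatorname*{arg\,min}_{x\in\mathcal X^f}\lambda(x).$$

**Example 1.** Take a tank $x_{t+1}=x_t+u_t$ with $x\in[0,1]$, $|u|\le1$ and $\ell(u)=\alpha u+u^2/2$, where $0<\alpha\le1$. With $\mathcal Z^f=\mathcal Z^s$ we have $\mathcal X^f=[0,1]$, $\lambda(x)=\alpha x$ and $\mathcal X^\star=\{0\}$. By Jensen's inequality the optimal inputs are constant over the horizon, so $u_t=-\min\{\alpha,x_t/N\}$. The controller leaves every optimal steady state except the empty tank, and it drains arbitrarily slowly as $\alpha\to0$. Nevertheless, $\sum_t|u_t|=\|x_0\|_{\mathcal X^\star}$ for every $\alpha$.

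A general cost-independent estimate should therefore bound accumulated motion in terms of the distance to $\mathcal X^\star$.

## 3 Cost-Independent Performance and Stability Analysis

We first describe re-planning as descent along finitely many directions. We then bound the length of descent paths and apply the bound to the closed loop.

### 3.1 Rotated costs and re-planning

Let Assumptions 1 and 2 hold. Fix $(x^\star,u^\star)\in\mathcal Z^f$ with $x^\star\in\mathcal X^\star$, and put $z^\star=Cx^\star+Du^\star$. We identify a plan with the vector $\xi=(x,z_0,\dots,z_N)$ formed by its initial state and its signals.

**Lemma 1.** Up to a function of the initial state, the objective of (2) on feasible plans equals
$$J(\xi)=\sum_{k=0}^{N-1}\sum_{j=1}^pF_j(z_{k,j})+\sum_{j=1}^p\sigma_j(z_{N,j}-z_j^\star),$$
where the following hold.

1. Each $F_j:\mathbb R\to\mathbb R$ is convex and is nonnegative on $Z_j$. Its zeros in $Z_j$ form a closed interval $I_j\ni z_j^\star$, and $I_j=\{z_j^\star\}$ for $j\in S$.
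2. There are closed intervals $I_j^f\subseteq I_j$ such that $\mathcal Z^f$ is the set of steady pairs with $z\in\prod_jI_j^f$. Moreover, $\sigma_j(\zeta-z_j^\star)\ge0$ for $\zeta\in I_j^f$.

The optimal plan at each $x\in\mathcal X_N$ is unique.

**Proof.** The pair $(x^\star,u^\star)$ minimises $L$ over $\mathcal Z$. The optimality conditions give numbers $\pi_j$, each a subgradient at $z_j^\star$ of $f_j$ restricted to $Z_j$, such that
$$\lambda(x)-\lambda(Ax+Bu+d)=-\pi^\top(z-z^\star)\quad\text{for all }(x,u).$$
Put $F_j(\zeta)=f_j(\zeta)-f_j(z_j^\star)-\pi_j(\zeta-z_j^\star)$. Then $L=\sum_jF_j(z_j)$, and item 1 holds.

On steady pairs $L=\ell-\ell^s$, so we can take $I_j^f=I_j$ if $\mathcal Z^f=\mathcal Z^s$. For a terminal point take $I_j^f=\{z_j^\star\}$, noting that compactness of $\mathcal Z$ makes $(x,u)\mapsto z$ injective.

The pair $(x^\star,u^\star)$ also solves the linear program $\min_{\mathcal Z^f}\lambda$. Its multipliers $\sigma$ have the sign property in item 2 and satisfy $\lambda(x)-\lambda(x^\star)=\sigma^\top(z-z^\star)$ on steady pairs. Summing $L$ over the horizon gives the formula for $J$.

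An optimal plan exists by compactness. Two optimal plans at the same state have the same $z_{k,j}$ for $j\in S$. This follows from strict convexity for $k<N$ and from item 1 for $k=N$. Since $D_S$ is injective, the plans coincide by induction on $k$. $\square$

The feasible plans, over all initial states, thus form the intersection of a box with a translate of a subspace $\mathcal V$ that depends only on $\Sigma$. A nonzero vector of $\mathcal V$ is *elementary* if its support is minimal. Up to scaling there are finitely many elementary vectors.

Every $v\in\mathcal V$ is a sum of at most $\dim\mathcal V$ elementary vectors that *conform* to $v$, meaning that each of their nonzero entries has the sign of the corresponding entry of $v$ (Rockafellar, 1969).

**Lemma 2.** Let $\xi$ be a feasible plan at $x$, and let $\xi'$ be the optimal plan at $x'$.

(a) If $x=x'$, then $\xi$ is joined to $\xi'$ by at most $\dim\mathcal V$ feasible segments with elementary directions, along which $J$ is strictly decreasing.

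(b) If $\xi$ is optimal, then $\|\xi'-\xi\|\le\kappa\|x'-x\|$, where $\kappa$ depends only on $\Sigma$.

**Proof.** Decompose $\xi'-\xi$ conformally and add the terms to $\xi$ in any order. The resulting path lies coordinatewise between $\xi$ and $\xi'$, so it is feasible.

Let $c$ be a term whose initial-state part $c_x$ is zero. Let $\eta$ and $\eta+sc$, with $s>0$, lie on the corresponding segment. Convexity in each coordinate gives
$$J(\eta+sc)-J(\eta)\le J(\xi')-J(\xi'-sc)<0.$$
The last inequality holds because $\xi'-sc$ is feasible at $x'$ and the optimum is unique. This proves (a).

In (b), no term has $c_x=0$, since adding it first would improve $\xi$. The $\ell_1$ norm is additive over conforming terms. Hence we can take for $\kappa$ any upper bound on $\|c\|/\|c_x\|$ over the elementary vectors with $c_x\ne0$. $\square$

### 3.2 A length bound for descent paths

Each stage of a plan leaves the horizon after $N$ steps. Condition (P3) below expresses this feature.

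**Proposition 1.** Let $\mathcal C\subset\mathbb R^q\times\mathbb R^{q'}$ be a finite set of unit vectors, and let $M\ge1$ be an integer. There is a constant $K_0=K_0(\mathcal C,M)$ with the following property. Let
$$E(a,y)=\sum_{i=1}^q\phi_i(a_i)+\theta^\top y,$$
with arbitrary convex $\phi_i:\mathbb R\to\mathbb R$ and $\theta\in\mathbb R^{q'}$. Suppose that a polygonal path with finitely many edges satisfies:

- **(P1)** each edge is a positive multiple of a vector in $\mathcal C$, and $E$ is strictly decreasing along it;
- **(P2)** $a=0$ at the first and last vertices;
- **(P3)** for each $i$, successive vertices with $a_i=0$ are at most $M$ edges apart.

Then its length is at most $K_0\|y^{\rm last}-y^{\rm first}\|$.

The difficulty is that $E$ can be arbitrarily flat or steep at different scales. We take a limit of counterexamples in which the derivatives $\phi_i'$ have values in an ordered field. Condition (P3) allows only finitely many dominant jumps in these derivatives. Removing the jumps leaves a real energy balance, which forces $y$ to drift.

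**Proof.** Suppose that for every $\nu\in\mathbb N$ there are a function $E$ and a path whose length exceeds $\nu\|y^{\rm last}-y^{\rm first}\|$.

*Step 1: a random limit path.* Index the vertices $(a^k,y^k)$ by $k\in\mathbb Z$, repeating the first and the last. Let $\delta_k$ be the length of the edge from vertex $k$ to vertex $k+1$, and put $r_k=\sum_l2^{-|k-l|}\delta_l>0$. Then
$$\tfrac12\le r_{k+1}/r_k\le2,\qquad \delta_k\le r_k,\qquad \|a^k\|\le2^Mr_k,\qquad \sum_kr_k=3\sum_k\delta_k, \tag{3}$$
where the third relation uses (P3). Give $k$ a probability proportional to $r_k$. Then $\delta_k/r_k$ has mean $1/3$, and the mean of $(y^{k+1}-y^k)/r_k$ tends to zero as $\nu\to\infty$.

Take ultraproducts along a free ultrafilter on the indices $\nu$, keeping the same symbols. Numbers now lie in the ordered field ${}^*\mathbb R\supset\mathbb R$. Write $\zeta=O(\Gamma)$ if $|\zeta|\le b|\Gamma|$ for some $b\in\mathbb N$, and $\zeta\asymp\Gamma$ if also $\Gamma=O(\zeta)$. A number $\zeta=O(1)$ has a real standard part $\operatorname{st}\zeta$.

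The ultraproduct $\Omega$ of the index sets $\mathbb Z$ carries a countably additive probability $P$ (Loeb, 1975). Ultraproducts of subsets are measurable. The standard part of an ultraproduct of uniformly bounded functions is measurable, and its mean is the ultralimit of their means. Consequently the shift $\tau\omega=\omega+1$ is invertible and nonsingular, and $P\circ\tau^k$ has density
$$\rho_k(\omega)=\operatorname{st}(r_{\omega+k}/r_\omega).$$

Each $\omega\in\Omega$ defines a real *limit path* with vertices
$$(\bar a^k,\bar y^k)=\operatorname{st}\big((a^{\omega+k},\,y^{\omega+k}-y^\omega)/r_\omega\big),\qquad k\in\mathbb Z.$$
Its nondegenerate edges have directions in $\mathcal C$. Each coordinate $\bar a_i$ vanishes at least once among any $M$ consecutive vertices. Also,
$$\bar a^k(\omega)=\rho_k\,\bar a^0(\tau^k\omega),\qquad \bar y^{k+1}(\omega)-\bar y^k(\omega)=\rho_k\,\bar y^1(\tau^k\omega). \tag{4}$$

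Let $\mathcal I$ be the invariant $\sigma$-algebra and put $v=\mathbb E[\bar y^1\mid\mathcal I]$, so that $\mathbb Ev=0$. The invariant set $\Omega_1$ on which the limit path is not constant has positive probability, because the mean length of edge $0$ is $1/3$. Outside $\Omega_1$ we have $v=0$ almost everywhere. We will prove that
$$\theta^\top v(\omega)<0\ \text{ in }{}^*\mathbb R\quad\text{for almost every }\omega\in\Omega_1. \tag{5}$$
This is a contradiction. Indeed, $\{v\in\mathbb R^{q'}:\theta^\top v<0\}$ is convex and omits $0$, and a finite-dimensional convex set contains the mean of any integrable random vector with values in it.

*Step 2: slopes.* For real $s$, put $g_i(s)=\phi_i'(r_\omega s)\in{}^*\mathbb R$, using right derivatives. Suppose that edge $k$ of the limit path has length $\bar\delta>0$ and direction $(c_1,\dots,c_q,c_y)$. Define its *slopes* by
$$\psi_k(s)=\sum_ic_i\,g_i(\bar a_i^k+sc_i)+\theta^\top c_y,\qquad 0<s<\bar\delta.$$
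Every term is nondecreasing in $s$.

Let $\psi_k^\circ(s)$ be the same expression with $\phi_i'$ evaluated at $a_i^{\omega+k}+r_\omega sc_i$. It is a subgradient of $E$ along an original edge at an interior point, so it is negative by (P1). For real $0<s<s'<\bar\delta$, monotonicity gives $\psi_k(s)\le\psi_k^\circ(s')$ and $\psi_k^\circ(s)\le\psi_k(s')$. In particular, all slopes are negative.

The nonzero numbers $\theta^\top v'$, with $v'\in\mathbb R^{q'}$, fall into at most $q'$ classes under $\asymp$, because vectors giving different classes are linearly independent. Let $\mathcal L$ contain one positive representative of each class.

For $\Lambda\in\mathcal L$ and a positive integer $b$, let $H_{\Lambda,b}$ be the measurable set of $\omega$ with $\delta_\omega>2r_\omega/b$ and $\psi_0^\circ(1/b)\le-\Lambda/b$. The same monotonicity gives:

- **(H1)** if $\tau^k\omega\in H_{\Lambda,b}$, then $\psi_k\le-\Lambda/b$ on $(0,\rho_k/b)$;
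- **(H2)** if $\psi_k(s)\le-\epsilon\Lambda$ for some $s$ and some real $\epsilon>0$, then $\tau^k\omega\in H_{\Lambda,b}$ for large $b$.

*Step 3: averaging windows.* We use three classical facts about invertible nonsingular transformations (Aaronson, 1997, Chapters 1–3).

- *Hopf decomposition.* Up to a null set, $\Omega$ splits into invariant sets $\Omega_c$ and $\Omega_d$. On the first, $\sum_{k\ge0}\rho_k=\infty$. On the second, $\sum_{k\in\mathbb Z}\rho_k<\infty$.
- *Hurewicz's theorem.* For bounded measurable $Y$, the $\rho_k$-weighted averages of $Y(\tau^k\omega)$ over $0\le k<k'$ converge to $\mathbb E[Y\mid\mathcal I]$ almost everywhere on $\Omega_c$.
- *Maharam's recurrence theorem.* For measurable $U\subseteq\Omega_c$ and $\epsilon>0$, almost every $\omega\in U$ has infinitely many $k>0$ with $\tau^k\omega\in U$ and $|\rho_k-1|<\epsilon$.

Only countably many functions are involved, so these facts may be applied on the standard Borel factor generated by those functions and their translates. On $\Omega_d$, a change of variables shows that the weighted average over all of $\mathbb Z$ equals $\mathbb E[Y\mid\mathcal I]$.

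It follows that, for almost every $\omega$ and every $k$, there are windows $[k_j,k_j')\ni k$ with two properties. First, $\bar a^{k_j}$ and $\bar a^{k_j'}$ have a common limit, equal to $\bar a^k$ or to $0$. Second,
$$\frac{\sum_{k_j\le l<k_j'}\rho_l\,Y(\tau^l\omega)}{\sum_{k_j\le l<k_j'}\rho_l}\longrightarrow\mathbb E[Y\mid\mathcal I](\omega) \tag{6}$$
for $Y=\bar y^1$ and for the indicator of each $H_{\Lambda,b}$.

On $\Omega_c$, take $k_j=k$ and obtain $k_j'\to\infty$ from (4) and Maharam's theorem, applied to the preimages of rational balls under $\bar a^0$. On $\Omega_d$, take the windows $[-j,j)$ and note that $\|\bar a^l\|\le2^M\rho_l\to0$ as $|l|\to\infty$.

For a measurable set $H$, the invariant function $\mathbb E[1_H\mid\mathcal I]$ is positive at almost every point whose orbit meets $H$. Fix $\omega\in\Omega_1$ outside all these exceptional null sets.

*Step 4: finitely many cells.* Let $\mathcal O$ be the set of numbers that are $O(\psi_k(s))$ for some slope of the limit path. It is a nonzero, order-convex real subspace of ${}^*\mathbb R$.

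Let $R_i\ni0$ be the interval of values taken by $\bar a_i$ along the path. Coordinates with $R_i=\{0\}$ never move and are ignored. Call $s\in\operatorname{int}R_i$ a *break* if $g_i(s'')-g_i(s')\notin\mathcal O$ whenever $s'<s<s''$.

On any edge, for $0<s<s'<\bar\delta$,
$$|c_i|\,\big|g_i(\bar a_i^k+s'c_i)-g_i(\bar a_i^k+sc_i)\big|\le\psi_k(s')-\psi_k(s)\le|\psi_k(s)|. \tag{7}$$
Thus no edge carries a coordinate across a break. Every point of $R_i$ is reached from $0$ within $M$ edges, so there are at most $2M+1$ breaks. They divide $\operatorname{int}R_i$ into finitely many open intervals, which we call *cells*.

On a cell, $g_i$ is locally constant modulo $\mathcal O$, and hence constant modulo $\mathcal O$. For each cell $Q$ of coordinate $i$, choose a value $\gamma_Q$ of $g_i$ on $Q$ and put $h_i=g_i-\gamma_Q$ there. Then $h_i$ is nondecreasing on each cell and takes values in $\mathcal O$.

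Along the interior of an edge, each moving coordinate stays in one cell. Form a real vector $\hat c$ with one entry per cell, by placing each nonzero $c_i$ at that cell and zeros elsewhere, and append $c_y$. Only finitely many vectors $\hat c$ occur. With $\Theta=(\gamma,\theta)$,
$$\psi_k(s)=\Theta^\top\hat c+\sum_{i:\,c_i\ne0}c_i\,h_i(\bar a_i^k+sc_i). \tag{8}$$
In particular, $\Theta^\top\hat c\in\mathcal O$.

*Step 5: a single scale.* We find a positive $\Gamma\in\mathcal O$ such that every term in (8) is $O(\Gamma)$.

Let $s_0\in R_i$ be an endpoint of a cell $Q$. Some edge arrives at $s_0$ from inside $Q$. If $s_0$ is zero or lies between $Q$ and $0$, this happens when the coordinate returns from $Q$ to $0$. Otherwise it happens when the coordinate travels from $0$ to $s_0$. The edge must end at $s_0$, since it cannot cross it. By (7) with $s=\bar\delta/2$, a single element of $\mathcal O$ bounds $|h_i|$ on $Q$ near $s_0$.

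Choose $k_0$ such that, for every $i$, the values of $\bar a_i$ from time $k_0$ onwards are dense in $R_i$. On $\Omega_c$, any $k_0$ works by recurrence. On $\Omega_d$, the extreme values are attained, and any sufficiently early $k_0$ works.

Now choose a positive $\Gamma\in\mathcal O$ that bounds:

- all the numbers $|\Theta^\top\hat c|$;
- each $|h_i|$ near every cell endpoint that belongs to $R_i$;
- each $|h_i(\bar a_i^{k_0})|$ for which $\bar a_i^{k_0}$ lies in a cell.

Call a point of a cell *good* if $h_i=O(\Gamma)$ there. We show by induction on $k\ge k_0$ that each $\bar a_i^k$ lies in the closure of the good points. This holds at $k_0$ by the choice of $\Gamma$.

Suppose that it holds at $k$, and let coordinate $i$ move through the cell $Q$ on edge $k$. Then $Q$ has good points arbitrarily near $\bar a_i^k$, whether $\bar a_i^k$ lies in $Q$ or is an endpoint of $Q$. By monotonicity, each term $c_ih_i(\bar a_i^k+sc_i)$ in (8) is bounded below by a real multiple of $-\Gamma$. The sum of these terms is at most $\Gamma$, since $\psi_k(s)<0$. Hence each term is $O(\Gamma)$. All points swept by the interior of the edge are therefore good, which completes the induction.

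The swept points are dense in $R_i$, so monotonicity shows that every point of every cell is good. The real function $\operatorname{st}(h_i/\Gamma)$ is monotone on cells and bounded on compact subsets of $R_i$. Thus
$$G(a)=\sum_i\int_0^{a_i}\operatorname{st}\big(h_i(s)/\Gamma\big)\,ds$$
is continuous on $\prod_iR_i$.

*Step 6: the energy balance.* Let $\mathcal W$ be the real span of the vectors $\hat c$. The formula $\Xi(\hat w)=\operatorname{st}(\Theta^\top\hat w/\Gamma)$ defines a real linear functional on $\mathcal W$.

For a cell $Q$ of coordinate $i$, put $\chi_Q(a)=\int_0^{a_i}1_Q(s)\,ds$. Along an edge, $(\chi(\bar a),\bar y)$ moves with velocity $\hat c$. Divide (8) by $\Gamma$, take standard parts and integrate over a window. This gives
$$\Xi\big(\chi(\bar a^{k_j'})-\chi(\bar a^{k_j}),\ \bar y^{k_j'}-\bar y^{k_j}\big)+G(\bar a^{k_j'})-G(\bar a^{k_j})=-\mathcal D_j, \tag{9}$$
where $\mathcal D_j$ is the integral of $-\operatorname{st}(\psi_l/\Gamma)\ge0$ over the edges in the window.

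Since $\Gamma\in\mathcal O$, there are $k$, $s$ and a real $\epsilon>0$ such that $\psi_k\le-\epsilon\Gamma$ on $(0,s]$. Use the windows of Step 3 for this $k$, so that $\mathcal D_j\ge\epsilon s$.

The differences of $G$ and $\chi$ in (9) tend to zero. The projection of $\mathcal W$ onto the cell coordinates has a linear right inverse on its image. Hence there are vectors $(0,v_j)\in\mathcal W$ with
$$v_j=\bar y^{k_j'}-\bar y^{k_j}+o(1),\qquad \Xi(0,v_j)=-\mathcal D_j+o(1). \tag{10}$$

For large $j$, this gives $\theta^\top v_j\asymp\Gamma$. Thus $\Gamma\asymp\Lambda$ for some $\Lambda\in\mathcal L$. By (H2), the orbit of $\omega$ meets some $H=H_{\Lambda,b}$. By (H1),
$$\mathcal D_j\ge b^{-2}\operatorname{st}(\Lambda/\Gamma)\sum_{k_j\le l<k_j'}\rho_l\,1_H(\tau^l\omega).$$
Divide (10) by $\sum_{k_j\le l<k_j'}\rho_l\ge\rho_k>0$, and use (4) and (6). We obtain $(0,v(\omega))\in\mathcal W$ and
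$$\operatorname{st}\big(\theta^\top v(\omega)/\Gamma\big)\le-b^{-2}\operatorname{st}(\Lambda/\Gamma)\,\mathbb E[1_H\mid\mathcal I](\omega)<0.$$
This proves (5). $\square$

### 3.3 Uniform gain and stability

We can now state the main result. Write $e_t=\|(x_t,u_t)\|_{\mathcal Z^f}$.

**Theorem 1.** For each structure $\Sigma$ there is a constant $K\ge1$ with the following property. Take any data satisfying Assumptions 1 and 2, either type of terminal set, and any linear storage function. Every trajectory of (1)–(2) with $x_0,\dots,x_{t_1}\in\mathcal X_N$ satisfies
$$\sum_{t=0}^{t_1}e_t\le K\Big(\|x_0\|_{\mathcal X^\star}+\sum_{t=0}^{t_1-1}\|w_t\|\Big). \tag{11}$$

**Proof.** Apply Lemma 1 with $x^\star\in\mathcal X^\star$ nearest to $x_0$. Since $J\ge0$ on feasible plans, the constant plan at $(x^\star,u^\star)$ is optimal. We may therefore extend the closed loop to negative times by resting at this pair, with $w_{-1}=x_0-x^\star$ and $w_t=0$ for $t<-1$.

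*Encoding plans.* Let $\Pi_j$ be the projection onto $I_j$, and let $[k]$ denote $k$ modulo $N$. Encode a feasible plan for time $t$ by
$$a_{[t+k],j}=z_{k,j}-\Pi_j(z_{k,j})\quad(0\le k<N),\qquad y_j=\begin{cases}z_{N,j}-z_j^\star,&\sigma_j\ne0,\\0,&\sigma_j=0.\end{cases}$$
The encoding is 1-Lipschitz.

There is a convex $\phi_j:\mathbb R\to\mathbb R$, with unique minimiser $0$, such that $\phi_j(\zeta-\Pi_j\zeta)=F_j(\zeta)$ on $Z_j$. For $s\ge0$, take $\phi_j(s)=F_j(\max I_j+s)$ if $Z_j$ extends above $I_j$, and $\phi_j(s)=s$ otherwise. Treat $s\le0$ symmetrically.

Add one more coordinate $y_0$, and put
$$E(a,y)=\sum_{k,j}\phi_j(a_{k,j})+\sum_{j=1}^p\sigma_jy_j+\theta_0y_0.$$
On encoded plans, $E=J+\theta_0y_0$.

*Building a path.* Start at $(a,y)=0$, which encodes the optimal plan at time $-1$. For $t=-1,\dots,t_1-1$, append three groups of edges.

1. Move the coordinates $a_{[t],j}$ to zero, one at a time. This strictly decreases $E$, and the result encodes the shifted plan for time $t+1$.
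2. Follow the encoding of the path in Lemma 2(a) to the optimal plan at $x_{t+1}-w_t$. Each segment becomes at most $2pN+1$ edges, along which $E$ strictly decreases. Their directions are obtained from elementary vectors by deleting, permuting and zeroing entries.
3. Move to the encoding of the optimal plan at $x_{t+1}$, one coordinate at a time. During each move, lower $y_0$ at the speed of the moving coordinate. By Lemma 2(b), $y_0$ falls by at most $\kappa\|w_t\|$ in total.

Choose $\theta_0$ so large that $E$ strictly decreases along all the finitely many edges of the third kind. Finally, move every coordinate except $y_0$ to zero, one at a time. This also strictly decreases $E$, because $\sigma_jy_j>0$ whenever $j\ge1$ and $y_j\ne0$. Omit all edges of length zero.

The normalised directions lie in a finite set that depends only on $\Sigma$. The number of edges per time step is also bounded in terms of $\Sigma$. Each coordinate of $a$ is reset to zero once in every $N$ time steps. Thus Proposition 1 applies, and the path has length at most
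$$K_0\kappa\sum_{t=-1}^{t_1-1}\|w_t\|.$$

Let $\beta_t$ be the value of $\|a\|$ for the optimal plan at time $t$, so that $\beta_t=0$ for $t<0$. Because of the resets, $\beta_t$ is at most the length added during the preceding $N$ time steps. Hence
$$\sum_{t\le t_1}\beta_t\le NK_0\kappa\sum_{t=-1}^{t_1-1}\|w_t\|. \tag{12}$$

*Returning to the plant.* Put $s=t-N$. For $0\le k\le N$, let $\Delta x_k=x_{s+k}-x_{k|s}$ and $\Delta u_k=u_{s+k}-u_{k|s}$. Then $\Delta x_0=0$, and for $k<N$,
$$\Delta x_{k+1}=A\Delta x_k+B\Delta u_k+w_{s+k}.$$
Since $I_j=\{z_j^\star\}$ for $j\in S$, we also have, for $k\le N$,
$$\|C_S\Delta x_k+D_S\Delta u_k\|\le\beta_{s+k}+\beta_s.$$
The matrix $D_S$ has a left inverse, and there are finitely many possible sets $S$. As $(x_{N|s},u_{N|s})\in\mathcal Z^f$, induction on $k$ gives
$$e_t\le\|(\Delta x_N,\Delta u_N)\|\le K_1\Big(\sum_{k=0}^N\beta_{s+k}+\sum_{k=0}^{N-1}\|w_{s+k}\|\Big),$$
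where $K_1$ depends only on $\Sigma$. Summing over $t$ and using (12) proves (11). $\square$

The next statement includes the nominal case $w=0$.

**Corollary 1.** In the setting of Theorem 1, suppose that $x_t\in\mathcal X_N$ and $\|w_t\|\le e_t/(2K)$ for all $t\ge0$. Put $K'=2K\|[A-I\ \ B]\|+1$.

(a) The state converges to a point of $\mathcal X^f$, and
$$\sum_{t\ge0}\|x_{t+1}-x_t\|\le K'\|x_0\|_{\mathcal X^\star}.$$
Every $x^\star\in\mathcal X^\star$ is a Lyapunov stable equilibrium, with $\|x_t-x^\star\|\le(1+K')\|x_0-x^\star\|$.

(b) If $\lambda$ is constant on $\mathcal X^f$, and in particular if $\mathcal Z^f$ is a point, then
$$e_t\le2K\Big(1-\frac1{2K}\Big)^t\|x_0\|_{\mathcal X^f}.$$

**Proof.** Apply (11) from time $t$ and absorb the disturbance term into the left-hand side. This gives
$$V_t:=\sum_{s\ge t}e_s\le2K\|x_t\|_{\mathcal X^\star}.$$
Part (a) follows from $\|x_{t+1}-x_t\|\le\|[A-I\ \ B]\|e_t+\|w_t\|$ and $e_t\to0$.

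In (b) we have $\mathcal X^\star=\mathcal X^f$, so $V_t\le2Ke_t$. Hence $V_{t+1}=V_t-e_t\le(1-1/(2K))V_t$, and the claim follows from $e_t\le V_t$. $\square$

**Corollary 2.** Let Assumptions 1 and 2 hold, and let $w=0$. Add $\varepsilon x^\top x$ to the stage cost, and use an optimal steady state of the resulting cost as terminal point. This point is exponentially stable on $\mathcal X_N$. The overshoot and rate have bounds that depend only on $\Sigma$ and hold for all $\varepsilon\ge0$.

**Proof.** Append the coordinates of $x$ to $z$, each with cost $\varepsilon\zeta^2$. The new structure does not depend on $\varepsilon$, and Corollary 1(b) applies. $\square$

In this setting, the terminal equality alone stabilises the modified scheme of Arastou et al. (2026). One may take $\varepsilon=0$ and lose no steady-state performance.

**Remark 1.** The dependence of $K$ on $N$ cannot be removed. In Example 1 with terminal point $0$, the closed loop is $x_{t+1}=(1-1/N)x_t$, so $K\ge N$. With the full terminal set, the same example shows that the hypothesis on $\lambda$ in Corollary 1(b) cannot be dropped.

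### 3.4 Non-separable costs

Without separability, (11) can fail even with a cost-dependent constant.

**Proposition 2.** Let $x_{t+1}=x_t+u_t$, with $x\in[0,1]\times[-2,2]$, $u\in[-1,1]^2$, $N\ge2$ and $\mathcal Z^f=\mathcal Z^s$. There is a strictly convex cost $\ell(u)$ for which the system is strictly dissipative with respect to $\mathcal Z^s$, but the closed-loop trajectory from $(1,0)$ accumulates at every point of $\{0\}\times[-1,1]$.

**Proof.** Put $\alpha_t=-(1-1/N)^t/N$. Choose $b_t\to0$, with $|b_t|\le1/N$, whose partial sums stay in $[-1,1]$ and reach both ends infinitely often. Let $P_t=(\alpha_t,b_t)$ and
$$q_t(u)=u_1^2-(u_1-\alpha_t)^2+\epsilon_t\|u-P_t\|_2^2.$$
Each $\alpha_t$ has positive distance from $\{0\}\cup\{\alpha_s:s\ne t\}$. We can therefore choose positive $\epsilon_t\to0$ such that $q_t(0)\le0$ and $q_t(P_s)\le\alpha_s^2$ for all $s$.

Also put
$$q_*(u)=\sum_{j\ge1}\eta_j\max\{\|u\|_2-1/j,0\}^2.$$
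Choose $0<\eta_j\le2^{-j}$ so that the $j$th term is at most $2^{-j}\alpha_t^2$ at every $P_t$. This is possible because that term vanishes at all but finitely many $P_t$. The function $q_*$ is strictly convex and is positive away from the origin.

Let $h=\max\{q_*,\sup_tq_t\}$. Since $q_t\to0$ pointwise and $q_t(0)\le q_*(0)$, at each point one of these strictly convex functions attains $h$. Hence $h$ is strictly convex. Moreover, $h(0)=0$ and $h(P_t)=q_t(P_t)$, so $(2\alpha_t,0)$ is a subgradient of $h$ at $P_t$.

Take $\ell(u)=2u_1+h(u)$. The steady pairs are those with $u=0$, and all admissible ones are optimal. With $\lambda(x)=2x_1$ we get $L=h(u)\ge q_*(u)$, which is strict dissipativity.

Suppose that $x_t=(-N\alpha_t,\sum_{s<t}b_s)$, as holds for $t=0$. The plan with $N$ inputs equal to $P_t$ is feasible. In any feasible plan, the first components of the inputs sum to at least $N\alpha_t$. The cost $\ell$ has the subgradient $(2+2\alpha_t,0)$ at $P_t$, and $2+2\alpha_t>0$. Thus this plan is optimal, and it is unique by strict convexity.

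Hence $u_t=P_t$, and the formula for $x_t$ holds for all $t$. The claim follows from the choice of $b_t$. $\square$

## 4 Extension to Linear Periodic Systems

Consider $x_{t+1}=Ax_t+Bu_t+B_dd_t$ with a $T$-periodic demand $d_t$. Following Arastou et al. (2026), stack the states and inputs over one period:
$$\tilde x_{t+1}=\tilde A\tilde x_t+\tilde B\tilde u_t+\tilde B_d\tilde d.$$
Their $T$-step EMPC scheme is (2) for this lifted system.

**Corollary 3.** Let the state and input constraints be polytopes that admit a $T$-periodic trajectory. Let the stage cost be $\sum_i\ell_{t,i}(u_i)$, where the functions $\ell_{t,i}:\mathbb R\to\mathbb R$ are strictly convex and $T$-periodic in $t$. Then Theorem 1 and Corollaries 1 and 2 hold for the $T$-step scheme. The constants depend only on $A$, $B$, $T$, the horizon and the constraint normals.

**Proof.** The lifted cost is separable and strictly convex in $\tilde u$. The demand enters only through the load $\tilde B_d\tilde d$. $\square$

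**Example 2 (Richmond network).** The case study of Arastou et al. (2026) has box constraints and the cost $\alpha_t^\top u_t+\Delta u_t^\top W\Delta u_t$, where $\Delta u_t=u_t-u_{t-1}$ and $W$ is diagonal and positive definite. Augment the lifted state with the last applied flow, as they do. Let $z$ list this augmented state, the flows and the flow increments.

The cost is separable in $z$ and strictly convex in each increment. The increments depend on $\tilde u$ through an invertible block bidiagonal matrix, so Assumption 2 holds.

For the given network, period and horizon, one constant $K$ therefore serves every tariff, demand profile, set of finite tank and pump limits, and diagonal $W\succ0$, provided that a feasible periodic operation exists. In particular, the bounds do not deteriorate as $W\to0$ and the problem approaches a linear program.

## 5 Conclusion

For linear EMPC with polytopic constraints and separable convex costs that are strictly convex in the input, the structure alone bounds the closed-loop $\ell_1$ gain along feasible trajectories. With all optimal steady states as terminal set, those of least storage are stable with a cost-independent overshoot bound. With a terminal point, the exponential rate also has a cost-independent bound. For non-separable costs, even convergence of the state can fail. An explicit estimate of $K$, for instance in terms of the size of a network, remains open.

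## References

J. Aaronson. *An Introduction to Infinite Ergodic Theory*. American Mathematical Society, 1997.

D. Angeli, R. Amrit and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57(7), 2012.

A. Arastou, Y. Wang and E. Weyer. Analysis of stability and performance of economic model predictive control with state-independent costs. arXiv:2604.24054, 2026.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

M. Diehl, R. Amrit and J. B. Rawlings. A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56(3), 2011.

Z. Dong and D. Angeli. Analysis of economic model predictive control with terminal penalty functions on generalized optimal regimes of operation. *International Journal of Robust and Nonlinear Control*, 28, 2018.

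F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3), 1985.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

P. A. Loeb. Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society*, 211, 1975.

J. Mair, L. Schwenkel, M. A. Müller and F. Allgöwer. On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840, 2026.

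T. Martin, P. N. Köhler and F. Allgöwer. Dissipativity and economic model predictive control for optimal set operation. *American Control Conference*, 2019.

J. B. Rawlings, D. Q. Mayne and M. Diehl. *Model Predictive Control: Theory, Computation, and Design*, 2nd edition. Nob Hill, 2017.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38(6), 1990.
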